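# Localized Karhunen–Loève expansions for spatial functional data in any fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional principal components of images are often read as maps of regions of interest, although eigenfunctions need not be localized. This paper shows that they can be localized, at the scale of an associated smoother, with arbitrarily small loss of efficiency. Take any covariance operator on a bounded subset of $\mathbb R^d$, or on a bounded doubling metric space, and any $\epsilon,\eta\in(0,1)$. We construct a complete orthonormal system of factors whose loadings have the same covariance matrix as the principal component loadings, up to factors $e^{\pm\epsilon}$. Every factor has all but a fraction $\eta$ of its energy in one ball. The radius is at most $C\epsilon^{-1}\eta^{-5}$ times the bandwidth of the penalized smoother whose penalty equals the corresponding eigenvalue, where $C$ depends only on the doubling constant. No eigengap, stationarity or sparsity is assumed, and the order in $\epsilon$ is optimal. For Gaussian images with short-range covariance and white noise, we also estimate a localized diagonalizing basis at the minimax rate for the additive error, using a number of images logarithmic in the number of voxels.

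*Keywords:* Functional principal component analysis; Factor rotation; Localization; Penalized smoothing; Regions of interest

*MSC:* 62H25, 62R10, 47A55

## 1. Introduction

Images, surfaces and other spatial objects are now routine inputs of functional data analysis, and functional principal component analysis (FPCA) is the usual way of summarizing them. It rests on two properties of the Karhunen–Loève (KL) expansion: the loadings are uncorrelated, and every truncation has the smallest possible mean squared error. For spatial data a third property is wanted. Each factor should point to a place.

Our motivation is the study of Li, Huang and Härdle [16]. They combined a singular value decomposition with penalized smoothing to extract factors from three-dimensional brain images, and they identified the extreme values of these factors with regions of interest. Nothing in the KL expansion guarantees such a reading. For example, a stationary field on a periodic grid has a basis of sinusoidal eigenfunctions, however short its correlation range may be. One may therefore ask whether the two properties of FPCA can be kept while every factor is attached to a region, and how small the regions can be.

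Several partial answers are known. Jolliffe [12] proposed to rotate components with nearly equal eigenvalues. Chen and Lei [7] induce localization by a penalty, and Battagliola and Bauer [2] obtain it from a block structure of the covariance. Mallat et al. [21] approximately diagonalize locally stationary time series in local cosine bases. For Green's functions of elliptic operators, Hou and Zhang [11] and Schäfer et al. [22] construct exponentially decaying bases that match principal components up to constant factors. Lu et al. [20] localize a spectral subspace under gap assumptions on projected coordinates.

The main difficulty is completeness. Localized approximate eigenfunctions are easy to find, but after many of them have been chosen, the remaining directions can be spread over the whole domain. The natural remedy is to make the covariance and the coordinate operators commute by a small perturbation in operator norm. This meets topological obstructions in general [3, 8, 10]; see Appendix B.

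We make three contributions. First, we show that every covariance operator on a bounded doubling space has an approximate KL expansion in which *every* factor has a prescribed share of its energy in one ball. The accuracy is relative, so it holds for all eigenvalues and all truncation levels at once. The radius of a factor is controlled by the bandwidth of a penalized smoother at the level of its own eigenvalue. We know of no earlier result of this kind for general covariances. Second, we show that the dependence of the radius on the spectral accuracy is optimal, and that for elliptic random fields its order is optimal for each factor. Third, for Gaussian images with short-range covariance and white noise, we estimate a localized basis at a rate that no estimator can improve, whether localized or not.

Section 2 presents the construction and its properties. Section 3 treats elliptic fields on irregular domains, and Section 4 concludes. Appendix A contains the proofs.

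## 2. Methodology

### 2.1. Model and algorithm

Let $(\mathcal F,\rho)$ be a bounded metric space with a finite Borel measure $ds$. Let $X$ be a random element of the real space $L^2(\mathcal F)$ with $E\|X\|^2<\infty$, mean $\mu$ and covariance operator $\Gamma\neq0$. Denote the positive eigenvalues by $\gamma_1\ge\gamma_2\ge\cdots$, and let $\mathcal H$ be the closed span of their eigenfunctions. Every orthonormal basis $(w_j)$ of $\mathcal H$ gives an exact expansion

$$X=\mu+\sum_j\psi_jw_j,\qquad \psi_j=\langle X-\mu,w_j\rangle ,$$

with factors $w_j$ and loadings $\psi_j$.

We identify bounded functions with multiplication operators and write $\chi_B$ for the indicator of a set $B$. Further, $[u,H]=uH-Hu$, the norm of an operator is its operator norm, and $\preceq$ is the order of quadratic forms. Spectral projections are written as $\mathbf 1\{H>t\}$.

For $\lambda>0$, the minimizer over $v$ of $\|y-v\|^2+\lambda\|\Gamma^{-1/2}v\|^2$ is $H_\lambda y$, where $H_\lambda=\Gamma(\Gamma+\lambda)^{-1}$. We define the *bandwidth* of this smoother by

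$$\ell_*(\lambda)=\sup\{\|[u,H_\lambda]\| : u:\mathcal F\to\mathbb R\text{ is 1-Lipschitz}\}. \tag{1}$$

By the Schur test, $\ell_*(\lambda)\le\sup_s\int\rho(s,t)|H_\lambda(s,t)|\,dt$, which is the first absolute moment of the equivalent kernel. We use two conditions.

**(C1)** Every ball of radius $2r$ in $\mathcal F$ is covered by $D$ balls of radius $r$, where $D\ge2$ is an integer.

**(C2)** The function $\ell$ is positive, $\ell\ge\ell_*$, and $\ell(\lambda')\le\max(\lambda'/\lambda,\lambda/\lambda')\,\ell(\lambda)$ for all $\lambda,\lambda'>0$.

Condition (C1) holds for every subset of $\mathbb R^d$, with $D$ depending only on $d$. It also holds for a compact smooth surface with its geodesic distance. Condition (C2) does not restrict $\Gamma$; see Proposition 1.

Fix $\epsilon,\eta\in(0,1)$ and put

$$M=13D^5,\qquad \tau=\frac{\eta}{5M},\qquad \zeta=\frac{\tau}{10M},\qquad K=2\left\lceil\frac{16M^4}{\tau^2}\right\rceil,\qquad h=\frac{\epsilon}{100K}.$$

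Fix a smooth function $f\ge0$, supported in $[-1,1]$, with $\sum_{m\in\mathbb Z}f(\,\cdot-m)^2=1$. For integers $m\ge0$ let

$$\lambda_m=\gamma_1e^{-hm},\qquad r_m=\frac{18c_0\,\ell(\lambda_m)}{h\zeta},$$

where $c_0$ is the constant of Lemma A.1, which depends only on $f$.

**Algorithm A1.**

*Step 1 (lifting).* Give an eigenvalue $\gamma$ the height $x(\gamma)=h^{-1}\log(\gamma_1/\gamma)$. Let $F_m=f\{x(\Gamma)-m\}$ on $\mathcal H$, and $F_m=0$ on $\mathcal H^\perp$. Put $\Omega=\mathcal F\times\{0,1,\ldots\}$. Define the isometry $T:\mathcal H\to L^2(\Omega)$ by $Tv(s,m)=F_mv(s)$, and let $P=TT^*$.

*Step 2 (cells).* For each integer $k\ge0$ choose a maximal set $Z_k\subset\mathcal F$ with pairwise distances greater than $2Kr_{kK}$. For an index $q=(z,k)$ with $z\in Z_k$, let

$$G_q(s,m)=\max\left\{\frac{\rho(s,z)}{2r_{kK}},\,|m-kK|\right\},\qquad B_q=\{G_q\le2K\}.$$

Call $q$ and $q'$ *neighbors* if $\{G_q\le3K\}$ meets $\{G_{q'}\le3K\}$; this includes $q'=q$. Put

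$$\Pi_q=\mathbf 1\{\chi_{B_q}P\chi_{B_q}>\tau/16\},\qquad N_q=\operatorname{rank}\Pi_q,\qquad \nu_q(B)=\operatorname{tr}(\Pi_q\chi_B).$$

Choose $t_q\in\{K+1,K+3,\ldots,2K-1\}$ so that the wall $\mathcal W_q=\{t_q-1<G_q\le t_q+1\}$ minimizes $\sum_{q'}\nu_{q'}(\mathcal W_q)/N_{q'}$. The sum runs over the neighbors of $q$ with $N_{q'}>0$. List the indices in order of increasing $k$. The cell $\Omega_q$ consists of the points for which $q$ is the first index with $G_q\le t_q$.

*Step 3 (hosts and bands).* Split $A_q=T^*\chi_{\Omega_q}T$ into its spectral parts $A_q^{\rm lo}$, $A_q^{\rm mid}$ and $A_q^{\rm hi}$, corresponding to $[0,\tau]$, $(\tau,1-\tau)$ and $[1-\tau,1]$. Let $V_q$ be the range of $A_q^{\rm hi}$, and put $g_q=\dim V_q$ and $p_q=\operatorname{rank}A_q^{\rm mid}$. The *host* $\pi(q)$ is a neighbor $q'$ of $q$ with the largest $g_{q'}$. Define

$$n_q=g_q+\sum_{q':\,\pi(q')=q}p_{q'},\qquad \widetilde A_q=A_q^{\rm lo}+A_q^{\rm hi}+\sum_{q':\,\pi(q')=q}A_{q'}^{\rm mid}.$$

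Band $i\ge0$ consists of the indices $(z,k)$ with $20i\le k<20(i+1)$. Let $U_i$ be the sum of the $\widetilde A_q$ over all bands before $i$, and set

$$E_i=\mathbf 1\{U_i>1/2\},\qquad P_i=E_{i+1}-E_i,\qquad L_i=\operatorname{rank}P_i.$$

*Step 4 (factors).* In each nonzero $V_q$ choose $n_q$ unit vectors $v$ such that $\sum v\otimes v$ is $n_q/g_q$ times the projection onto $V_q$. Keep any $L_i$ of the vectors from band $i$. Let $J:\mathbb R^{L_i}\to\operatorname{ran}P_i$ have the corresponding columns $P_iv$, and write $J=O(J^*J)^{1/2}$ with $O$ an isometry onto $\operatorname{ran}P_i$. The columns of $O$, listed band by band, are the factors $w_j$.

**Remark 1.** The proof of Theorem 1 shows that these steps are well defined. The key point is Step 3. Directions cut by a wall are transferred to a nearby cell that has far more intact directions, and Step 4 shares them among the factors. The count of intermediate eigenvalues is in the spirit of Landau [14]. The idea of distributing a missing direction over many localized vectors is due to Bourgain [4]. Projections placed between two spectral projections, like our $E_i$, were used by Davidson [8]. Choosing thin walls by averaging and orthonormalizing by the polar decomposition are standard devices.

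### 2.2. Data-driven implementation

**Proposition 1.** *(a) Either $\ell=\ell_*$ satisfies (C2), or $\ell_*\equiv0$ and every positive constant does.*

*(b) Let $\mathcal F$ consist of $n$ voxels with counting measure. Then the following function satisfies (C2) whenever it is positive:*

$$\ell(\lambda)=\min_j\Big\{\max(\lambda/\gamma_j,\gamma_j/\lambda)\,\max_s\sum_t\rho(s,t)|H_{\gamma_j}(s,t)|\Big\}.$$

*Under (C1) with fixed $D$, the number of arithmetic operations, function evaluations and exact matrix decompositions in Algorithm A1 is polynomial in $n$ and $1/\eta$, as are the sizes of the matrices.*

When $\Gamma$ is unknown, we apply the algorithm to a tapered covariance estimate, as in [5, 6]. Suppose that centered images $Y_1,\ldots,Y_I$ are observed on a finite set $\mathcal F\subset\mathbb Z^d$. For an integer $b\ge1$ put

$$\widetilde\Sigma(s,t)=\prod_{a=1}^d\Big(1-\frac{|s_a-t_a|}{b}\Big)_+\ \frac1I\sum_{i=1}^IY_{i,s}Y_{i,t}. \tag{2}$$

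The estimated factors are the output of Algorithm A1 for $\widetilde\Sigma+\mathrm{Id}$.

### 2.3. Theoretical properties

**Theorem 1.** *Assume (C1) and (C2), and let $\epsilon,\eta\in(0,1)$. Algorithm A1 produces an orthonormal basis $(w_j)$ of $\mathcal H$ with the following properties.*

*(a) Each $w_j$ is a linear combination of eigenfunctions with eigenvalues in $[e^{-\epsilon}\gamma_j,e^{\epsilon}\gamma_j]$, and*

$$e^{-\epsilon}\,\Gamma\preceq\sum_j\gamma_j\,w_j\otimes w_j\preceq e^{\epsilon}\,\Gamma. \tag{3}$$

*(b) For every $j$ there is a point $z_j\in\mathcal F$ such that*

$$\int_{\rho(s,z_j)>R_j}w_j^2(s)\,ds\le\eta,\qquad R_j=\frac{C\,\ell(\gamma_j)}{\epsilon\,\eta^5}, \tag{4}$$

*where $C$ depends only on $D$.*

**Remark 2.** By (3), for all square-summable $(a_j)$ and all $L\ge0$,

$$e^{-\epsilon}\sum_j\gamma_ja_j^2\le\operatorname{var}\Big(\sum_ja_j\psi_j\Big)\le e^{\epsilon}\sum_j\gamma_ja_j^2,\qquad 
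E\Big\|X-\mu-\sum_{j\le L}\psi_jw_j\Big\|^2\le e^{\epsilon}\sum_{j>L}\gamma_j.$$

Thus both properties of the KL expansion are kept up to a factor $e^\epsilon$. The constant in (4) does not depend on the number of voxels, the size of the domain, the rank or the eigenvalue spacings. If the smoother at level $\gamma_j$ acts across the whole domain, then (4) gives no information about the $j$th factor.

The next result shows which parts of (4) are necessary.

**Proposition 2.** *Let $\eta<1/4$. In each case below there is a covariance with $\ell_*>0$ for which the stated bound holds. It applies to every orthonormal basis of $\mathcal H$ satisfying (3), and $R$ is the radius of any ball carrying at least $1-\eta$ of the energy of $w_1$.*

*(a) On two points, with $\epsilon\le1/16$: $R\ge\ell_*(\gamma_1)/(2\epsilon)$.*

*(b) On two points: $R\ge\ell_*(\gamma_1)/\sqrt{2\eta}$.*

*(c) On $\{0,1\}^d$ with the Hamming distance: $R\ge\sqrt d\,\ell_*(\gamma_1)$.*

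Hence the order $1/\epsilon$ is exact, some power of $1/\eta$ is needed, and $C$ must depend on the geometry. For estimation we add one condition.

**(C3)** $\mathcal F\subset\mathbb Z^d$ has $n\ge8$ voxels, counting measure and the maximum-norm distance. The images $Y_i$ are independent $\mathcal N(0,\Gamma+\sigma^2\mathrm{Id})$ vectors, with $\|\Gamma\|+\sigma^2\le1$ and $\sigma^2$ unknown. For a known $\kappa\ge1$,

$$\max_s\sum_t\rho(s,t)|\Gamma(s,t)|\le\kappa,\qquad \delta:=\Big(\frac{\kappa^d}{I}\Big)^{1/(d+2)}+\Big(\frac{\log n}{I}\Big)^{1/2}<1.$$

For an orthogonal $n\times n$ matrix $W$, define the loss

$$\mathcal E(W)=\|W^\top\Gamma W-\operatorname{diag}(\gamma_1,\ldots,\gamma_n)\|,$$

where zero eigenvalues are now included.

**Theorem 2.** *Assume (C3). All constants below depend only on $d$.*

*(a) Let $\epsilon,\eta\in(0,1)$. Take $b=\lceil\kappa/\delta\rceil$ in (2), and take $\ell(\lambda)=C_1\kappa/\lambda$ for a suitable $C_1$. With probability at least $1-1/n$, the estimated factors form an orthogonal matrix $\widehat W$ with $\mathcal E(\widehat W)\le C(\epsilon+\delta)$, and each has energy at most $\eta$ outside a ball of radius $C\kappa/(\epsilon\eta^5)$.*

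*(b) Suppose that $\mathcal F$ contains a cube with $\lceil(\kappa^2I)^{1/(d+2)}\rceil$ voxels per side. For every estimator $\widehat W$ with values in the orthogonal matrices, some model satisfying (C3) has $\Pr\{\mathcal E(\widehat W)\ge\delta/80\}\ge1/2$.*

**Remark 3.** With $\epsilon=\delta$, the localized estimator attains the minimax rate. For fixed $\kappa$ and fixed accuracy, a number of images of order $\log n$ suffices, although the number of relevant factors may be proportional to $n$. Ordinary sample FPCA returns at most $I$ factors with positive variance. The error in Theorem 2 is additive, so it is informative for eigenvalues well above $\epsilon+\delta$.

## 3. Applications

A brain mask is irregular, and the correlation structure varies across it. A standard model for this situation is the elliptic, or Whittle–Matérn, field [18].

Let $\mathcal F\subset\mathbb R^d$ be any bounded open set, with Lebesgue measure and Euclidean distance. Let $\mathcal L=-\operatorname{div}(a\nabla)+a_0$ with Dirichlet boundary conditions. The coefficients need only be measurable, with $a(s)$ symmetric, $\Lambda^{-1}\mathrm{Id}\preceq a(s)\preceq\Lambda\,\mathrm{Id}$, and $a_0\ge0$ bounded. Put $\Gamma=\mathcal L^{-\alpha}$ for an integer $\alpha>d/2$.

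**Proposition 3.** *For this covariance, Theorem 1 holds with*

$$R_j=\frac{C\,\gamma_j^{1/(2\alpha)}}{\epsilon\,\eta^5}\le\frac{C'}{\epsilon\,\eta^5}\Big(\frac{|\mathcal F|}{j}\Big)^{1/d}.$$

*Conversely, let $(w_j)$ be any orthonormal basis satisfying (3). For every $j$, a ball carrying half the energy of $w_j$ has radius at least $c\,\gamma_j^{1/(2\alpha)}$. The positive constants $c,C,C'$ depend only on $d$, $\alpha$ and $\Lambda$.*

For fixed $\epsilon$ and $\eta$, the $j$th factor is therefore concentrated in a region of volume $O(|\mathcal F|/j)$, and the order of its radius cannot be improved. The basis has the scaling of a wavelet basis and the efficiency of the KL basis up to $e^\epsilon$. No regularity of the boundary is required. The bases of [11, 22] have faster decay and cheaper algorithms, whereas here the constant in the comparison with FPCA is arbitrarily close to one.

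## 4. Conclusions

Rotating nearly tied principal components suffices to localize every factor at the scale of the corresponding smoother. This holds for all covariances on bounded doubling spaces, and it gives a model-free meaning to a regional description of image variation.

The constants in the construction are very large, and we do not propose them as practical tuning values. The best exponent of $1/\eta$ lies between $1/2$ and $5$. Our basis depends on $\eta$, and we prove no decay for the energy outside the ball. A single basis with a tail bound at all radii would be a natural next goal.

## Appendix A. Detailed proofs

Throughout, $u$ denotes a 1-Lipschitz function. We use two elementary facts. If $H$ is self-adjoint and $g(y)=\int\hat g(t)e^{ity}dt$, then the bound $\|[u,e^{itH}]\|\le|t|\,\|[u,H]\|$ gives

$$\|[u,g(H)]\|\le\|[u,H]\|\int|t\,\hat g(t)|\,dt. \tag{A.1}$$

If $A,B\subset\mathcal F$ are at distance at least $r$, then the choice $u=\min\{\rho(\cdot,A),r\}$ shows that, for every bounded operator $S$,

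$$\|\chi_BS\chi_A\|\le r^{-1}\sup_u\|[u,S]\|. \tag{A.2}$$

By (C2), $r_{m'}\le2r_m$ whenever $|m-m'|\le60K$. Call two points $(s,m)$ and $(s',m')$ of $\Omega$ *adjacent* if $|m-m'|\le1$ and $\rho(s,s')\le\min(r_m,r_{m'})$.

**Lemma A.1.** *There is a constant $c_0$, depending only on $f$, with $\|[u,F_m]\|\le c_0\ell(\lambda_m)/h$. If no point of $A\subset\Omega$ is adjacent to a point of $B\subset\Omega$, then $\|\chi_AP\chi_B\|\le\zeta$.*

**Proof.** We have $F_m=g(H_{\lambda_m})$, where $g(y)=f[h^{-1}\log\{(1-y)/y\}]$ on $(0,1)$ and $g=0$ elsewhere. This function is supported in $|y-1/2|\le h/4$, and its derivative of order $a\le3$ is $O(h^{-a})$. Hence $|\hat g(t)|\le Ch\min(1,|ht|^{-3})$, and (A.1) gives the first claim.

The $(m,m')$ block of $P$ is $F_mF_{m'}$, which vanishes when $|m-m'|\ge2$. When $|m-m'|\le1$, we have $\|[u,F_mF_{m'}]\|\le3c_0\ell(\lambda_m)/h$. The slice of $A$ at $m$ and the slice of $B$ at $m'$ are then at distance at least $r_m/2$. By (A.2), each block of $\chi_AP\chi_B$ has norm at most $\zeta/3$. There are only three nonzero block diagonals. □

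Each $F_m$ has finite rank, so all the ranks in the algorithm are finite. By (C1) and boundedness, each $Z_k$ is finite. Let $\mathcal W=\bigcup_q\mathcal W_q$.

**Lemma A.2.** *(a) An index $(z,k)$ has at most $M$ neighbors $(z',k')$, and they satisfy $|k-k'|\le6$.*

*(b) The cells partition $\Omega$, and $\Omega_q\subset B_q$. If two adjacent points lie in different cells, then both belong to $\mathcal W$, and the indices of their cells are neighbors.*

*(c) For every $q$, $\nu_q(\mathcal W)\le\tau^2N_q/(16M^2)$.*

**Proof.** (a) Put $a_k=2Kr_{kK}$. Neighbors satisfy $|k-k'|\le6$ and $\rho(z,z')\le3a_k+3a_{k'}\le9a_{k'}$. A ball of radius $9a_{k'}$ is covered by $D^5$ balls of radius $9a_{k'}/32$. Each of these contains at most one point of $Z_{k'}$.

(b) By maximality of the $Z_k$, the sets $\{G_q\le K\}$ cover $\Omega$. This gives the partition. Let $\omega\in\Omega_q$ and $\omega'\in\Omega_{q'}$ be adjacent, with $q=(z,k)$ earlier than $q'$. Their spatial distance is at most $2r_{kK}$, so $|G_q(\omega)-G_q(\omega')|\le1$. Since $G_q(\omega)\le t_q<G_q(\omega')$, both points lie in $\mathcal W_q$. Also $\omega'\in B_q\cap B_{q'}$, so the indices are neighbors.

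(c) The $K/2$ candidate walls for an index are disjoint, and each $\nu_q/N_q$ is a probability measure. The minimum in Step 2 is therefore at most $2M/K$. The measure $\nu_q$ is carried by $B_q$, which meets only the walls of neighbors of $q$. Thus $\nu_q(\mathcal W)\le2M^2N_q/K$, and $K\ge32M^4/\tau^2$. □

Lemmas A.1 and A.2(b) give

$$\|\chi_{\Omega\setminus\Omega_q}P\chi_{\Omega_q\setminus\mathcal W}\|\le\zeta. \tag{A.3}$$

**Lemma A.3.** *For every $q$, $n_q\le(1+\tau)g_q$. Any finite sum of the $A_q^{\rm lo}$ over distinct indices has norm less than $1/2$.*

**Proof.** *Few directions are cut.* The operators $A_q$ and $Q=\chi_{\Omega_q}P\chi_{\Omega_q}$ have the same nonzero eigenvalues. Let $y$ be a unit eigenvector of $Q$ with eigenvalue in $(\tau,1-\tau)$. Then

$$\|\chi_{\Omega\setminus\Omega_q}Py\|^2=\langle y,(Q-Q^2)y\rangle\ge\tau/2.$$

On the other hand, (A.3) and $\chi_{B_q}P\chi_{B_q}\preceq(\tau/16)\mathrm{Id}+\Pi_q$ imply

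$$\|\chi_{\Omega\setminus\Omega_q}Py\|^2\le2\zeta^2+2\|P\chi_{\mathcal W}y\|^2\le\tau/4+2\|\Pi_q\chi_{\mathcal W}y\|^2 .$$

So $\|\Pi_q\chi_{\mathcal W}y\|^2\ge\tau/8$. The squared Hilbert–Schmidt norm of $\Pi_q\chi_{\mathcal W}$ is $\nu_q(\mathcal W)$. Summing over $p_q$ orthonormal eigenvectors, we obtain

$$p_q\le\frac{8\nu_q(\mathcal W)}{\tau}\le\frac{\tau N_q}{2M^2}. \tag{A.4}$$

*Many nearby directions are intact.* Let $\mathcal Y\subset\operatorname{ran}\Pi_q$ be spanned by the eigenvectors of $\Pi_q\chi_{\mathcal W}\Pi_q$ with eigenvalues at most $\tau/64$. Then

$$\dim\mathcal Y\ge N_q-64\nu_q(\mathcal W)/\tau\ge N_q/2.$$

We claim that $\sum_{q'}g_{q'}\ge\dim\mathcal Y$, where $q'$ runs over the neighbors of $q$. Otherwise, counting linear conditions gives a unit vector $y\in\mathcal Y$ such that

$$v_{q'}:=T^*\chi_{\Omega_{q'}\setminus\mathcal W}\,y\ \perp\ V_{q'}$$

for every neighbor $q'$. By the definition of $V_{q'}$ and (A.3),

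$$\tau\|v_{q'}\|^2\le\langle v_{q'},(\mathrm{Id}-A_{q'})v_{q'}\rangle=\|\chi_{\Omega\setminus\Omega_{q'}}Tv_{q'}\|^2\le\zeta^2.$$

The vector $y$ is supported in $B_q$, which is covered by the cells of the neighbors of $q$. Since $y\in\operatorname{ran}\Pi_q$,

$$\frac{\sqrt\tau}{4}\le\|T^*y\|\le\|\chi_{\mathcal W}y\|+\sum_{q'}\|v_{q'}\|\le\frac{\sqrt\tau}{8}+\frac{M\zeta}{\sqrt\tau}=\frac{\sqrt\tau}{8}+\frac{\sqrt\tau}{10}.$$

This contradiction proves the claim. Hence $g_{\pi(q)}\ge N_q/(2M)$, and (A.4) yields $p_q\le\tau g_{\pi(q)}/M$. Each index hosts at most $M$ indices, so $n_q\le(1+\tau)g_q$.

*The low parts are small.* We have $A_q^{\rm lo}=T^*\Theta_qT$, where $\Theta_q$ is the spectral projection of $\chi_{\Omega_q}P\chi_{\Omega_q}$ for $[0,\tau]$, taken within $L^2(\Omega_q)$. Color the indices with $M$ colors so that distinct neighbors have different colors. For a finite set of indices of one color put $\Theta=\sum\Theta_q$. Then $\|T^*\Theta T\|=\|\Theta P\Theta\|$.

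The block diagonal part of $\Theta P\Theta$ has norm at most $\tau$. Split the indices into two groups by independent fair coins, and write $\Theta=\Theta'+\Theta''$ accordingly. The off-diagonal part equals $4E(\Theta'P\Theta'')$, which has norm at most $4\zeta$ by Lemmas A.1 and A.2(b). Summing over the colors gives the bound $M(\tau+4\zeta)<1/2$. □

**Proof of Theorem 1.** *The bands.* The positive operators $\widetilde A_q$ sum strongly to the identity of $\mathcal H$. For $q=(z,k)$, the range of $A_q$ involves only eigenfunctions with heights within $2K+1$ of $kK$. By Lemma A.2(a), the range of $\widetilde A_q$ involves only heights within $9K$ of $kK$.

Consequently $U_i$ is the identity on heights below $(20i-9)K$ and vanishes on heights at least $(20i+9)K$. It leaves the intervening spectral window invariant. Therefore

$$\mathbf 1\{x(\Gamma)<(20i-9)K\}\preceq E_i\preceq\mathbf 1\{x(\Gamma)<(20i+9)K\}. \tag{A.5}$$

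The windows for different $i$ are disjoint. Thus the $E_i$ increase from $E_0=0$ to the identity, and the $P_i$ form an orthogonal decomposition of $\mathcal H$.

Let $S_i=U_{i+1}-U_i$, which is the sum of the $\widetilde A_q$ over band $i$. On window $i$ we have $S_i=\mathrm{Id}-U_i$, and on window $i+1$ we have $S_i=U_{i+1}$. Both $S_i$ and $P_i$ are the identity between these windows and vanish on the remaining heights. Hence

$$\mathbf 1\{S_i>1/2\}\preceq P_i\preceq\mathbf 1\{S_i\ge1/2\}. \tag{A.6}$$

By Lemma A.3, $S_i$ is the sum of an operator of norm less than $1/2$ and an operator of rank at most $\sum_{q\in\text{band }i}n_q$. It follows from (A.6) that

$$L_i\le\sum_{q\in\text{band }i}n_q .$$

*Orthonormalization.* If $g_q=0$, then $n_q=0$ by Lemma A.3. Otherwise $n_q\ge g_q$, and by the Schur–Horn theorem there is a real projection matrix of order $n_q$ and rank $g_q$ with constant diagonal. Its normalized columns, transferred isometrically to $V_q$, provide the vectors of Step 4. The preceding display shows that each band has enough of them.

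The projection onto $V_q$ is at most $A_q/(1-\tau)$, and $\sum_qA_q=\mathrm{Id}$. The vectors $v_j$ kept in band $i$ therefore satisfy

$$\sum_jv_j\otimes v_j\preceq\beta\,\mathrm{Id},\qquad\beta=\frac{1+\tau}{1-\tau}.$$

This gives $J^*J\preceq\beta\,\mathrm{Id}$, and hence $(J^*J)^{1/2}\succeq\beta^{-1/2}J^*J$.

Next, $\langle v_j,S_iv_j\rangle\ge1-\tau$, while (A.6) gives $\mathrm{Id}-P_i\preceq2(\mathrm{Id}-S_i)$. So $\|P_iv_j\|^2\ge1-2\tau$. For every column,

$$\langle w_j,v_j\rangle=\{(J^*J)^{1/2}\}_{jj}\ge\beta^{-1/2}\|P_iv_j\|^2\ge1-3\tau. \tag{A.7}$$

This argument does not require $J$ to be invertible.

*Proof of (a).* Let $w_j$ belong to band $i$. By (A.5), it involves only heights in $[(20i-9)K,(20i+29)K)$. Since $\operatorname{rank}E_i<j\le\operatorname{rank}E_{i+1}$, the height $x(\gamma_j)$ lies in the same interval. As $38Kh<\epsilon$, the first assertion follows.

Put $\theta_i=\lambda_{20iK}$ and

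$$\Gamma'=\sum_i\theta_iP_i=\sum_i(\theta_i-\theta_{i+1})E_{i+1}.$$

The coefficients in the last sum are positive. Inserting (A.5) and summing on each eigenspace of $\Gamma$ gives $e^{-9Kh}\Gamma\preceq\Gamma'\preceq e^{29Kh}\Gamma$. For $j$ in band $i$ we also have $e^{-29Kh}\theta_i\le\gamma_j\le e^{9Kh}\theta_i$. Together these bounds prove (3).

*Proof of (b).* Let $v_j\in V_q$ with $q=(z,k)$, and let $B=\{s:\rho(s,z)>6Kr_{kK}\}$. Write

$$v_j=T^*\chi_{\Omega_q}Tv_j+T^*\chi_{\Omega\setminus\Omega_q}Tv_j.$$

The second term has norm at most $\sqrt\tau$. The first is a sum of at most $4K+1$ terms $F_my_m$, where $|m-kK|\le2K$, $\|y_m\|\le1$, and $y_m$ is supported within distance $4Kr_{kK}$ of $z$. This support is at distance at least $Kr_m$ from $B$. By (A.2) and Lemma A.1, $\|\chi_BF_my_m\|\le\zeta/(18K)$.

Combining these bounds with (A.7), we get

$$\|\chi_Bw_j\|\le\|w_j-v_j\|+\|\chi_Bv_j\|\le\sqrt{6\tau}+\sqrt\tau+\zeta\le4\sqrt\tau\le\sqrt\eta.$$

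Finally, $|x(\gamma_j)-kK|\le29K$, so $\ell(\lambda_{kK})\le2\ell(\gamma_j)$. The radius $6Kr_{kK}$ is thus at most an absolute constant times $K^2M\ell(\gamma_j)/(\epsilon\tau)$. This is at most $C\ell(\gamma_j)/(\epsilon\eta^5)$, with $C$ depending only on $D$. □

**Proof of Proposition 1.** We have

$$[u,H_\lambda]=\lambda(\Gamma+\lambda)^{-1}[u,\Gamma](\Gamma+\lambda)^{-1}. \tag{A.8}$$

Hence $[u,H_{\lambda'}]=(\lambda'/\lambda)Z[u,H_\lambda]Z$, where $Z=(\Gamma+\lambda)(\Gamma+\lambda')^{-1}$ has norm at most $\max(1,\lambda/\lambda')$. This proves (a).

By (a) and the Schur test, each function in the minimum in (b) dominates $\ell_*$. Each also satisfies the last inequality of (C2), and so does their minimum.

On $n$ voxels at most $2n$ of the $F_m$ are nonzero, so $\Omega$ may be restricted to at most $2n^2$ points. At most $10n^2$ sets $B_q$ meet these points, and the other indices contribute nothing. Each index requires a comparison of $K/2$ walls and a bounded number of decompositions. A projection of order $n_q$ with constant diagonal is obtained by at most $n_q$ plane rotations. □

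**Proof of Proposition 2.** For a unit vector $\phi$, the norm $\|[u,\phi\otimes\phi]\|$ is the standard deviation of $u$ under the distribution $\phi^2$. In (a) and (b), the two points are at distance one and carry counting measure.

(a) Let $\Gamma=\mathrm{Id}+16\epsilon\,\phi\phi^\top$ with $\phi=(1,1)^\top/\sqrt2$. Then $H_\lambda$ is a multiple of the identity plus $c\,\phi\phi^\top$ with $0<c\le4\epsilon$. So $0<\ell_*\le2\epsilon$. By (3),

$$16\epsilon\|\phi\phi^\top-w_1w_1^\top\|\le(e^\epsilon-1)\|\Gamma\|\le4\epsilon.$$

Thus $w_1^2\ge1/4$ at both points, and $R\ge1$.

(b) Let $\Gamma=\phi\phi^\top$ with $\phi^2=(1-2\eta,2\eta)$. Then $w_1=\pm\phi$, $R\ge1$ and $0<\ell_*\le\sqrt{2\eta}$.

(c) Let $\Gamma$ be the projection onto the constants. The Efron–Stein inequality gives $0<\ell_*\le\sqrt d/2$. A ball containing more than half of the cube has radius at least $d/2$. □

**Proof of Theorem 2.** (a) Let $\Sigma=\Gamma+\sigma^2\mathrm{Id}$ and $\widehat\Sigma=I^{-1}\sum_iY_iY_i^\top$. The matrix $\widetilde\Sigma$ is the average of the block diagonal parts of $\widehat\Sigma$ over the $b^d$ translates of a partition into cubes of side $b$. In particular it is positive semidefinite.

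For a fixed cube $Q$, the Gaussian covariance bound [23, Section 4.7] states that

$$\|\widehat\Sigma_Q-\Sigma_Q\|\le C\big[\{(b^d+t)/I\}^{1/2}+(b^d+t)/I\big]$$

with probability at least $1-2e^{-t}$. At most $nb^d$ cubes meet $\mathcal F$, and $b^d+\log n\le CI\delta^2$. With probability at least $1-1/n$, all these errors are therefore at most $C\delta$.

On this event $\|\widetilde\Sigma-E\widetilde\Sigma\|\le C\delta$. Since $u$ varies by at most $b$ on a cube, also $\|[u,\widetilde\Sigma-E\widetilde\Sigma]\|\le Cb\delta\le C\kappa$. The Schur test gives $\|E\widetilde\Sigma-\Sigma\|\le d\kappa/b$ and $\|[u,E\widetilde\Sigma]\|\le\kappa$. Hence

$$\|\widetilde\Sigma-\Sigma\|\le C\delta,\qquad\sup_u\|[u,\widetilde\Sigma]\|\le C_1\kappa.$$

By (A.8), $\ell(\lambda)=C_1\kappa/\lambda$ satisfies (C2) for $\widetilde\Sigma+\mathrm{Id}$. The eigenvalues $\tilde\gamma_j$ of this matrix lie in $[1,C]$. Theorem 1 gives the stated radius and

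$$\|\widehat W^\top(\widetilde\Sigma+\mathrm{Id})\widehat W-\operatorname{diag}(\tilde\gamma_j)\|\le C\epsilon.$$

Weyl's inequality gives $|\tilde\gamma_j-\gamma_j-\sigma^2-1|\le C\delta$, and (a) follows.

(b) Put $\delta_1=(\kappa^d/I)^{1/(d+2)}$. We choose a set $\mathcal V$ of unit vectors in one of two ways.

If $I\delta_1^2<24\log n$, take the $n$ coordinate vectors. Otherwise take a cube of side $b_1=\lceil\kappa/\delta_1\rceil$, which has $p=b_1^d\ge I\delta_1^2$ voxels. Hoeffding's inequality and greedy selection give at least $e^{p/8}/2$ vectors with entries $\pm p^{-1/2}$ on this cube and zero elsewhere, whose pairwise inner products are at most $1/2$ in absolute value. In both cases $|\mathcal V|\ge8$ and $\log|\mathcal V|\ge I\delta^2/64$.

For $v\in\mathcal V$ let $\Gamma_v=a\,vv^\top$, with $a=\delta/20$ and $\sigma^2=1/2$. These models satisfy (C3); in the second case this follows from $\delta\le2\delta_1$, which gives $ab_1\le\kappa$. The Kullback–Leibler divergence of the sample from the model with $\Gamma=0$ is at most $Ia^2$. By Fano's inequality, every rule for identifying $v$ has maximal error probability at least $1-64/400-1/3>1/2$.

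If $\mathcal E(\widehat W)<a/4$, then the first column of $\widehat W$ satisfies $\|\hat w_1\hat w_1^\top-vv^\top\|<1/4$. This identifies $v$, because distinct elements of $\mathcal V$ satisfy $\|vv^\top-v'v'^\top\|\ge\sqrt3/2$. □

**Proof of Proposition 3.** Put $t=\lambda^{1/\alpha}$ and $\mathcal R=(\mathrm{Id}+t\mathcal L)^{-1}$. For unit vectors $y_1,y_2$ let $v_i=\mathcal Ry_i$. Then $\|v_i\|\le1$ and

$$\int a\nabla v_i\cdot\nabla v_i\le\langle v_i,\mathcal Lv_i\rangle\le1/(4t).$$

Multiplication by $u$ preserves $H_0^1(\mathcal F)$, so

$$|\langle[u,\mathcal R]y_1,y_2\rangle|=t\,\Big|\int a\nabla u\cdot(v_1\nabla v_2-v_2\nabla v_1)\Big|\le\sqrt{\Lambda t}.$$

We have $H_\lambda=g(\mathcal R)$, where $g(y)=y^\alpha/\{y^\alpha+(1-y)^\alpha\}$ on $[0,1]$. This function has a smooth compactly supported extension. By (A.1), $\ell(\lambda)=C\lambda^{1/(2\alpha)}$ satisfies (C2).

The Li–Yau inequality [15] states that the $j$th Dirichlet eigenvalue of the Laplacian is at least $c_d(j/|\mathcal F|)^{2/d}$. With the min–max principle it gives $\gamma_j^{1/(2\alpha)}\le C(|\mathcal F|/j)^{1/d}$.

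Conversely, (3) implies $\gamma_jw_j\otimes w_j\preceq e\,\Gamma$, and hence $\|\Gamma^{-1/2}w_j\|^2\le e/\gamma_j$. Jensen's inequality for the spectral measure of $\mathcal L$ then gives $w_j\in H_0^1(\mathcal F)$ and $\|\nabla w_j\|^2\le\Lambda(e/\gamma_j)^{1/\alpha}$. Extend $w_j$ by zero. The integral of $w_j^2$ over a hyperplane $s_1=\text{const}$ is at most $\int|w_j\,\partial_1w_j|\le\|\nabla w_j\|$. A ball of radius $R$ therefore carries energy at most $2R\|\nabla w_j\|$, which proves the lower bound. □

## Appendix B. Relation to almost commuting matrices

On a one-dimensional grid, the coordinate matrix and a short-range covariance almost commute after rescaling. Lin's theorem [17] provides commuting matrices close to them; see [13] for the optimal rate and [19] for the real case. Their common eigenvectors are localized approximate principal components. Hastings and Loring [10] developed the corresponding link with localized bases in physics. Our result differs from this approach in three ways.

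(1) Approximation in operator norm gives a stronger, joint form of localization. It fails for three Hermitian matrices [8], and obstructions also exist for real matrices [3]. Theorem 1 keeps the operator inequality for the covariance but measures localization one factor at a time. This is possible in every dimension.

(2) In the normalized Hilbert–Schmidt norm, any fixed number of almost commuting Hermitian contractions is close to a commuting family [1, 9]. This controls an average over the basis. It gives neither (3) nor a radius for each individual factor.

(3) These theorems have one additive error for the whole spectrum. Since the eigenvalues of a covariance operator tend to zero, FPCA requires the relative bound (3) and the eigenvalue-dependent radii in (4).
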